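\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{sscheme}{Sampling Scheme}
\newtheorem{remark}{Remark}

\begin{document}
\title{A short proof of uniform ergodicity for the PMMH+PG sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The PMMH+PG sampler for state space models updates some parameters by particle
marginal Metropolis-Hastings (PMMH) and the others by particle Gibbs (PG).
Mendes, Carter, Gunawan and Kohn show that it is uniformly ergodic when the
normalized likelihood estimate is bounded and an ideal version of the sampler
satisfies a minorization condition. We give a self-contained proof of their
theorem, with the same constant and no preliminary lemmas. It rests on one
identity, which writes the flow of accepted moves as the minimum of the forward
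and backward proposal flows. Monotonicity of the minimum gives the minorization,
and its symmetry gives detailed balance.
\end{abstract}

\section{Introduction}

This article concerns the convergence of particle Markov chain Monte Carlo
methods for state space models. Its purpose is to simplify the proof of the
uniform ergodicity theorem of \citet[Section S2]{mendes}, whose PMMH+PG sampler
combines the two samplers of \citet{adh}. The theorem compares the sampler with
an ideal one that draws the particles from their exact conditional distribution.

\citet{ar} introduce this kind of comparison for a single block of parameters,
and their Theorem 8 is the forerunner of the result proved here.
\citet{mendes} treat several blocks by means of two lemmas. The first factors
the acceptance ratio into the ideal ratio and a ratio of importance weights, and
separates the factors using $1\wedge ab\ge(1\wedge a)(1\wedge b)$. The second
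changes measure and bounds the weights that remain. The shortest form of this
argument known to us is that of \citet[Proposition 10]{av}, who take the same
steps to compare Dirichlet forms for one block. \citet{carter} give a similar
theorem on a larger augmented space.

We show that these steps can be left out. The actual and ideal updates are
Metropolis-Hastings updates with the same target, as \citet[Eq.~(2.12)]{ar}
observe for one block. Bounded weights mean that the ideal proposal density is
at most a constant times the actual one, and the Metropolis-Hastings rule
preserves such an inequality.

The last fact is not new. \citet[Lemma A.1]{lz} use it to compare spectral gaps,
and a special case underlies the uniform ergodicity of the independence sampler
\citep{mt}. It comes from the classical description of accepted moves by a
minimum; see \citet{tierney} and \citet{bd}. Our contribution is to notice that
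it replaces both lemmas of \citet{mendes}. The passage from minorization to
convergence is Doeblin's standard argument \citep[Theorem 8]{rr}. We write out
both arguments, so the proof relies on none of these results.

Section~\ref{s:scheme} sets out the notation and the two samplers.
Section~\ref{s:erg} states and proves the theorem, and Section~\ref{s:disc}
compares the proof with the earlier one.

\section{The PMMH+PG sampler and its ideal version}\label{s:scheme}

This section contains only definitions. They are those of \citet{mendes}, in
lighter notation.

\subsection{Target distribution}

Consider a state space model with states $x_{1:T}$, observations $y_{1:T}$ and a
parameter $\theta=(\theta_1,\dots,\theta_p)$ split into $p$ blocks. A particle
filter with $N$ particles produces a collection $u$ of particles and ancestor
indices, with density $\psi(u|\theta)$. An index $j\in\{1,\dots,N\}$ picks a
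final particle and, through its ancestors, a path $x^j_{1:T}$. Let $s$ be this
path together with its $T$ indices, and let $u^{(-j)}$ be the rest of $u$. Thus
$(u,j)$ and $(s,u^{(-j)})$ determine each other. Write
\[
z=(u,\theta),\qquad v=(u,j,\theta).
\]
The chain moves on the space $\mathcal V$ of values of $v$. Its target is the
density of \citet{adh},
\[
\pi(v)=N^{-T}\,p(x^j_{1:T},\theta|y_{1:T})\,\pi(u^{(-j)}|s,\theta),
\]
where the last factor is the density of the output of conditional sequential
Monte Carlo. \citet{mendes} call this target $\tilde\pi^N$. Under it, the
selected path and $\theta$ have their posterior distribution.

We also write $\pi$ for marginal and conditional densities, and fix versions such
that $\pi(v)=\pi(z)\pi(j|z)$ and $\pi(z)=\pi(\theta)\pi(u|\theta)$ everywhere.
Where $\pi(\theta)=0$ we take $\pi(u|\theta)=\psi(u|\theta)$. As usual, an
acceptance probability $1\wedge(b/a)$ equals $1$ when $a=0$, so that
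\begin{equation}\label{eq:min}
a\,\{1\wedge(b/a)\}=a\wedge b\qquad(a,b\ge0).
\end{equation}

\subsection{Sampling schemes}

Fix $0<p_1<p$. In the step for block $i$, $\theta^*$ denotes $\theta$ with
$\theta_i$ replaced by $\theta_i^*$, and we put $z^*=(u^*,\theta^*)$ and
$v^*=(u^*,j^*,\theta^*)$.

\begin{sscheme}[PMMH+PG]\label{ss:actual}
An iteration has four parts.
\begin{enumerate}
\item For $i=1,\dots,p_1$, draw $z^*$ from
\[
q_i(z^*|v)=q_{i,1}(\theta_i^*|v)\,\psi(u^*|\theta^*),
\]
draw $j^*$ from $\pi(j^*|z^*)$, and move to $v^*$ with probability
\begin{equation}\label{eq:acc}
\alpha_i(v;v^*)=1\wedge\frac{\pi(z^*)\,q_i(z|v^*)}{\pi(z)\,q_i(z^*|v)}.
\end{equation}
\item For $i=p_1+1,\dots,p$, draw $\theta_i^*$ from $q_i(\theta_i^*|s,\theta)$
and accept it with probability
\[
1\wedge\frac{\pi(s,\theta^*)\,q_i(\theta_i|s,\theta^*)}
{\pi(s,\theta)\,q_i(\theta_i^*|s,\theta)}.
\]
\item Redraw $u^{(-j)}$ from $\pi(u^{(-j)}|s,\theta)$.
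\item Redraw $j$ from $\pi(j|z)$.
\end{enumerate}
\end{sscheme}

\begin{sscheme}[Ideal]\label{ss:ideal}
Follow Sampling Scheme~\ref{ss:actual}, but in Part 1 replace $q_i$ by
\[
\widetilde q_i(z^*|v)=q_{i,1}(\theta_i^*|v)\,\pi(u^*|\theta^*)
\]
and $\alpha_i$ by
\begin{equation}\label{eq:accideal}
\widetilde\alpha_i(v;v^*)=1\wedge
\frac{\pi(\theta^*)\,q_{i,1}(\theta_i|v^*)}{\pi(\theta)\,q_{i,1}(\theta_i^*|v)}.
\end{equation}
\end{sscheme}

The parameter proposals $q_{i,1}$ are arbitrary. In particular, they may depend
on all the current particles and on $j$.

\section{Uniform ergodicity}\label{s:erg}

This section defines the kernels of accepted moves and then proves the theorem.
For $i\le p_1$, let $K_i$ and $\widetilde K_i$ be the substochastic kernels that
keep the other blocks of $\theta$ fixed and give $(u^*,j^*,\theta_i^*)$ the
densities
\begin{equation}\label{eq:kernels}
q_i(z^*|v)\,\alpha_i(v;v^*)\,\pi(j^*|z^*)
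\quad\text{and}\quad
\widetilde q_i(z^*|v)\,\widetilde\alpha_i(v;v^*)\,\pi(j^*|z^*).
\end{equation}
Let $G$ be the kernel of Parts 2--4, restricted to the event that every proposal
in Part 2 is accepted. It is the same for both schemes. The kernels for an
iteration without rejections are
\[
K=K_1\cdots K_{p_1}G,\qquad
\widetilde K=\widetilde K_1\cdots\widetilde K_{p_1}G .
\]
The transition kernel $P$ of Sampling Scheme~\ref{ss:actual} therefore satisfies
$P\ge K$.

\begin{assumption}\label{a:bound}
There is a $\gamma<\infty$ such that $\pi(u|\theta)\le\gamma\,\psi(u|\theta)$ for
all $u$ and $\theta$.
\end{assumption}

\begin{theorem}[\citealp{mendes}]\label{th:main}
Let Assumption~\ref{a:bound} hold. Let $\epsilon>0$, an integer $n_0\ge1$ and a
probability measure $\nu$ be such that
\begin{equation}\label{eq:hyp}
\widetilde K^{n_0}(v;A)\ge\epsilon\,\nu(A)
\end{equation}
for all $v\in\mathcal V$ and measurable $A$. Put
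$\delta=\gamma^{-p_1n_0}\epsilon$. Then, for all such $v$ and $A$,
\begin{equation}\label{eq:minor}
K^{n_0}(v;A)\ge\delta\,\nu(A),
\end{equation}
and for every starting value $v$ and every $n\ge0$,
\begin{equation}\label{eq:tv}
|P^n(v;\cdot)-\pi|_{TV}:=\sup_A|P^n(v;A)-\pi(A)|
\le(1-\delta)^{\lfloor n/n_0\rfloor}.
\end{equation}
\end{theorem}

Here $0<\delta\le1$, because $\gamma\ge1\ge\epsilon$. Both bounds remain true if
$\delta$ is decreased, so it can always be taken in $(0,1)$.

\begin{proof}
\emph{Minorization.} Fix $i\le p_1$. Applying \eqref{eq:min} to \eqref{eq:acc}
gives
\begin{equation}\label{eq:flow}
\pi(z)\,q_i(z^*|v)\,\alpha_i(v;v^*)
=\min\bigl\{\pi(z)\,q_i(z^*|v),\ \pi(z^*)\,q_i(z|v^*)\bigr\}.
\end{equation}
The same identity holds for $\widetilde q_i$ and $\widetilde\alpha_i$: apply
\eqref{eq:min} to \eqref{eq:accideal} and multiply by
$\pi(u|\theta)\pi(u^*|\theta^*)$. Assumption~\ref{a:bound} gives
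$\widetilde q_i\le\gamma q_i$ in both terms of the minimum, so
\[
\widetilde q_i\,\widetilde\alpha_i\le\gamma\,q_i\,\alpha_i .
\]
(If $\pi(z)=0$, this holds because $\alpha_i=1$.) By \eqref{eq:kernels},
$\widetilde K_i\le\gamma K_i$. There are $p_1n_0$ such factors in
$\widetilde K^{n_0}$, so $\widetilde K^{n_0}\le\gamma^{p_1n_0}K^{n_0}$, which
proves \eqref{eq:minor}.

\emph{Invariance.} Multiply \eqref{eq:flow} by $\pi(j|z)\pi(j^*|z^*)$. The left
side becomes the density of $\pi(dv)K_i(v;dv^*)$, and the right side is symmetric
in $v$ and $v^*$. A rejection leaves $v$ unchanged, so each step of Part 1
satisfies detailed balance for $\pi$. Part 2 consists of ordinary
Metropolis-Hastings steps for $\pi(s,\theta)$ that do not use $u^{(-j)}$, so it
preserves this marginal. Part 3 then restores the joint law $\pi$, and Part 4 is
a Gibbs step. Hence $\pi P=\pi$.

\emph{Convergence.} By \eqref{eq:minor} and $P\ge K$, the kernel
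$R(v;\cdot)=P^{n_0}(v;\cdot)-\delta\nu$ is nonnegative and has mass $1-\delta$.
The kernels $P^{n_0}$ and $R$ act identically on signed measures of total mass
zero, and preserve that class. Write $n=kn_0+r$ with $0\le r<n_0$, and let
$\mu=P^r(v;\cdot)$. Then
\[
P^n(v;A)-\pi(A)=(\mu-\pi)P^{kn_0}(A)=\mu R^k(A)-\pi R^k(A).
\]
Both terms on the right lie in $[0,(1-\delta)^k]$, which proves \eqref{eq:tv}.
\end{proof}

\begin{remark}
The proof is unchanged if $G$ is the full kernel of Parts 2--4, rejections
included, which makes \eqref{eq:hyp} a weaker hypothesis. It also makes no use of
the particular form of $\pi$ or $\psi$. It therefore covers backward simulation:
let $j$ be the vector of selected indices and let $\pi$ be the target of
\citet{or}.
\end{remark}

\begin{remark}
\citet{mendes} write $K=K_1\cdots K_p$, with no separate factor for Parts 3 and
4, and use $K$ as a lower bound for $P$. We have accordingly counted those parts
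with the last step. Our proof of \eqref{eq:minor} works for any $G$, so it also
applies if they are omitted. The following example shows that they cannot be
omitted from \eqref{eq:hyp} if \eqref{eq:tv} is to follow.

Take $T=1$, $N=2$, $p_1=1$, uninformative data, and $(\theta_1,\theta_2)$ uniform
on $(0,3)\times(0,2)$. Let the state be uniform on
$\{0,\dots,\lfloor\theta_2\rfloor\}$ and use the bootstrap filter, so that
$\gamma=1$. Draw $\theta_2$ from its exact conditional in Part 2. With
$m=\lfloor\theta_1\rfloor$, propose $\theta_1^*$ uniformly subject to
$\lfloor\theta_1^*\rfloor\in\{m,m+1\}$ modulo 3, unless a particle exceeds
$\theta_2$, in which case propose it uniformly on $(0,3)$.

If the sampler starts where $\pi(v)>0$, no particle exceeds $\theta_2$ when Part
1 begins. Every proposal to change $m$ is then rejected, so \eqref{eq:tv} fails.
Now omit Parts 3 and 4. Then $\widetilde K(v;\cdot)$ depends only on the cell
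$(m,\lfloor\theta_2\rfloor,x^1_1,x^2_1,j)$ of $v$, and is uniform within each of
the finitely many cells. It can go from any cell with first entry $m$ to
$(m,0,0,0,1)$, and it allows the moves
\[
(m,0,0,0,1)\to(m,1,0,0,1)\to(m,0,0,1,1)\to(m-1,0,0,0,1).
\]
So this shortened kernel satisfies \eqref{eq:hyp} with $n_0=7$ and $\nu$ uniform
on the cell $(0,0,0,0,1)$.
\end{remark}

\section{Discussion}\label{s:disc}

The earlier proof is not long, but it takes a detour. It compares the acceptance
probabilities $\alpha_i$ and $\widetilde\alpha_i$, whose ratio need not be bounded
away from zero. It must therefore carry a factor depending on the importance
weights, and remove it afterwards by a change of measure. We compare the products
$q_i\alpha_i$ and $\widetilde q_i\widetilde\alpha_i$, which \eqref{eq:flow}
expresses as the same monotone, homogeneous function of the two proposals. No
weights are introduced, the inequality for $1\wedge ab$ is not needed, and no
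integral is estimated.

The first paragraph of our proof thus does the work of both lemmas of
\citet{mendes} and the first half of their theorem. The other two paragraphs
supply the standard facts that they assert or cite. Since the comparison uses
only $\widetilde q_i\le\gamma q_i$, the theorem holds for any joint proposal for
$(u^*,\theta_i^*)$ that satisfies this bound and is accepted according to
\eqref{eq:acc}.

\end{document}
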